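# A SHORT PROOF THAT PERFECT CONDENSATIONS CORRESPOND

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two people may explain the same observations by positing different hidden quantities. If both explanations are as economical as possible, must they have posited the same things? Eisenstat [1] makes this question precise. The observations are a countable family of random variables, and an explanation attaches a latent variable to each nonempty set of indices. An explanation that wastes no entropy is called a *perfect condensation*. The main theorem [1, Theorem 3.11] compares two perfect condensations $Y$ and $Z$, under the standing assumption that the entropies of the latent variables in each have a finite sum. It places them on one probability space, on which each $Y_A$ is a function of the variables $Z_B$ with $B\supseteq A$, and conversely.

We give a short proof of this theorem under the same hypotheses, including infinite index sets. The chain rule splits the information in $Y_A$ into one term for each $Z_B$. In a perfect condensation we have much freedom in the order in which the $Z_B$ are listed, and a change of order shows that every term with $B\not\supseteq A$ is zero.

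The closest earlier argument is Eisenstat's own. The text of [1] used here gives statements only, so we describe his proof from our recollection of a longer version. It first shows that the latent variables are functions of the observations and satisfy a Markov condition. It then upgrades that condition to conditional independence for pairs of upward-closed families. Next comes a lemma that a common function of two conditionally independent variables is a function of the conditioning variable; compare Wentworth and Lorell [7, Theorem 1]. Finally, it applies the lemma inductively over the elements of $A$, and for infinite $A$ this route also needs a passage to the limit. We keep the first step, which we prove in one line of inequalities, and replace all the later steps by a single chain rule expansion.

Expanding entropies along an order and comparing terms is a familiar device, as in Llewellyn and Radhakrishnan's proof of Shearer's lemma [3, §2.8]. The freedom to reorder is the ordered Markov property of Bayesian networks [5]. We assume none of the results of [1], and use only basic properties of entropy and the disintegration theorem.

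## 2. Set-up

We first recall the definitions of [1]. All probability spaces and all ranges of random variables are standard Borel. "Is a function of" always means "is almost everywhere equal to a measurable function of". We write $\mathcal P^+I$ for the family of nonempty subsets of $I$.

**Definition 2.1.** A *random variable model* $\mathcal M=(\Omega,(X_i)_{i\in I})$ consists of a probability space and a countable family of random variables on it. A *morphism* from $\mathcal M$ to $(\Omega',(X'_j)_{j\in J})$ is a triple $(\rho,\iota,(f_j)_{j\in J})$, where $\rho\colon\Omega\to\Omega'$ preserves probability, $\iota$ maps $J$ to $I$, and the $f_j$ are measurable functions with $\rho^*X'_j=f_j(X_{\iota(j)})$ almost everywhere.

**Definition 2.2.** A *latent variable model* $\mathcal L=((\Lambda,(Y_B)_{B\in\mathcal P^+I}),\pi)$ for $\mathcal M$ consists of a probability-preserving map $\pi\colon\Lambda\to\Omega$ and random variables $Y_B$ on $\Lambda$, such that each $\pi^*X_i$ is a function of $(Y_B\colon i\in B)$. All but countably many $Y_B$ are required to have a one-point range, and these are ignored in tuples and sums.

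We write $X_i$ also for $\pi^*X_i$, and $X_S$ for $(X_i)_{i\in S}$. The symbols $Y_{\ni i}$, $Y_{\cap S}$, $Y_{\supseteq A}$ and $Y_{\supsetneq A}$ denote the tuples of those $Y_B$ for which, respectively, $i\in B$, $B\cap S\ne\emptyset$, $B\supseteq A$ and $B\supsetneq A$. A bare $Y$ denotes the tuple of all the $Y_B$.

**Definition 2.3.** The *simple score* and the *conditioned score* of $\mathcal L$ at $S\subseteq I$ are

$$\sigma_{\mathcal L}(S)=\sum_{B\cap S\neq\emptyset}H(Y_B),\qquad \chi_{\mathcal L}(S)=\sum_{B\cap S\neq\emptyset}H(Y_B\mid Y_{\supsetneq B}).\tag{2.1}$$

We call $\mathcal L$ a *perfect condensation* of $\mathcal M$ if $\chi_{\mathcal L}(S)=H(X_S)$ for every $S\subseteq I$.

As in [1, §3], all scores are assumed finite. This amounts to $\sum_B H(Y_B)<\infty$.

We use the usual facts about entropy [6]: the finite chain rule, subadditivity for countable families, the fact that conditioning reduces entropy, and the fact that $H(U\mid V)=0$ exactly when $U$ is a function of $V$. By subadditivity, $H(Y)$ is finite, and so is every entropy in our proofs.

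The following form of the chain rule is needed only when $I$ is infinite. For a linear order $\prec$, we write $V_{\prec j}$ for $(V_k\colon k\prec j)$.

**Lemma 2.4.** *Let $(V_j)_{j\in J}$ be a countable family with $\sum_j H(V_j)<\infty$, let $\prec$ be any linear order on $J$, and let $U$ have finite entropy. Then*

$$H(V_J\mid U)=\sum_{j\in J}H(V_j\mid V_{\prec j},U).\tag{2.2}$$

*Proof.* Let $K\subseteq J$ be finite, and put $T=V_{J\setminus K}$. Then

$$H(V_J\mid U)-H(T)\le H(V_K\mid T,U)\le\sum_{j\in K}H(V_j\mid V_{\prec j},U)\le H(V_K\mid U)\le H(V_J\mid U).$$

For the two middle inequalities, expand $H(V_K\mid T,U)$ and $H(V_K\mid U)$ by the finite chain rule along $\prec$ and compare terms. As $K$ increases to $J$, we have $H(T)\le\sum_{j\notin K}H(V_j)\to0$. ∎

The finiteness assumption cannot simply be dropped from the main theorem.

**Example 2.5.** Let $I=\{1,2,\dots\}$, and let every $X_i$ and every $Z_B$ be trivial. Let $Y_{\{1,\dots,n\}}$ be one and the same fair coin for all $n\ge 1$, with the other $Y_B$ trivial. Both models have conditioned score zero at every set, but $Y_{\{1\}}$ is not a function of $Z$. The simple score of $Y$ at $I$ is infinite.

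## 3. Comparing perfect condensations

We begin with the orders along which we will expand.

**Definition 3.1.** A linear order on $\mathcal P^+I$ is *admissible* if every set comes after all its proper supersets.

Such orders exist: enumerate $I$, and put $C\prec B$ when the first index at which $B$ and $C$ differ belongs to $C$. If a family of sets is closed under taking supersets, we can *move it to the front* of an admissible order, keeping the order within the family and within its complement. The result is again admissible.

The next lemma is all that we need from perfection. It corresponds to the implication (B1)⇒(B2) of [1, Theorem 3.8].

**Lemma 3.2.** *Let $Z$ be the latent variables of a perfect condensation of $\mathcal M$ with finite scores.*

(a) *If $i\in B$, then $Z_B$ is a function of $X_i$.*

(b) *For each $B$, the entropy $H(Z_B\mid Z_{\prec B})$ is the same for all admissible orders $\prec$.*

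*Proof.* Let $S\subseteq I$, and let $\prec$ be any admissible order in which the sets meeting $S$ come first. Since $X_S$ is a function of $Z_{\cap S}$, the chain rule and perfection give

$$H(X_S)\le H(Z_{\cap S})=\sum_{B\cap S\ne\emptyset}H(Z_B\mid Z_{\prec B})\le\sum_{B\cap S\ne\emptyset}H(Z_B\mid Z_{\supsetneq B})=H(X_S).\tag{3.1}$$

So equality holds throughout. Taking $S=\{i\}$ gives $H(Z_{\ni i}\mid X_i)=H(Z_{\ni i})-H(X_i)=0$, which is (a). When $S=I$, every admissible order is allowed. The second inequality holds term by term, so $H(Z_B\mid Z_{\prec B})=H(Z_B\mid Z_{\supsetneq B})$ for each $B$, which gives (b). ∎

We now come to the main step.

**Proposition 3.3.** *Let $Z$ be the latent variables of a perfect condensation of $\mathcal M$ with finite scores, and let $A\in\mathcal P^+I$. If a random variable $W$ is a function of $X_i$ for each $i\in A$, then $W$ is a function of $Z_{\supseteq A}$.*

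*Proof.* Choose an admissible order $\prec$ in which the supersets of $A$ come first. For each $i\in A$, the variable $W$ is a function of $Z_{\ni i}$, because $X_i$ is. In particular $W$ is a function of $Z$, so

$$\begin{aligned}H(W\mid Z_{\supseteq A})&=H(Z\mid Z_{\supseteq A})-H(Z\mid Z_{\supseteq A},W)\\&=\sum_{B\not\supseteq A}\bigl[H(Z_B\mid Z_{\prec B})-H(Z_B\mid Z_{\prec B},W)\bigr],\end{aligned}\tag{3.2}$$

where both entropies have been expanded by the chain rule over $(Z_B)_{B\not\supseteq A}$.

Given $B\not\supseteq A$, pick $i\in A\setminus B$ and move the sets containing $i$ to the front. This adds exactly those sets to the predecessors of $B$. By Lemma 3.2(b),

$$H(Z_B\mid Z_{\prec B})=H(Z_B\mid Z_{\prec B},Z_{\ni i})\le H(Z_B\mid Z_{\prec B},W).\tag{3.3}$$

Thus no term of the sum in (3.2) is positive, and $H(W\mid Z_{\supseteq A})=0$. ∎

Together with Lemma 3.2(a), this says that $Z_{\supseteq A}$ is the common part of the variables $(X_i)_{i\in A}$, in the sense of Gács and Körner [2]. That description does not mention the latent variable model, which is why any two perfect condensations correspond. It remains to put them on one space, and for this the standard relatively independent product suffices.

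**Definition 3.4.** An *amalgamation* of probability-preserving maps $\pi_k\colon\Lambda_k\to\Omega$, for $k=1,2$, is a probability space $\Lambda_0$ with probability-preserving maps $\rho_k\colon\Lambda_0\to\Lambda_k$ such that $\pi_1\circ\rho_1=\pi_2\circ\rho_2$.

**Lemma 3.5.** *Any two probability-preserving maps $\pi_k\colon(\Lambda_k,\mu_k)\to(\Omega,P)$ of standard Borel probability spaces have a standard Borel amalgamation.*

*Proof.* The disintegration theorem [4, Chapter 8] gives probability kernels $\omega\mapsto\mu_k^\omega$ such that $\mu_k=\int\mu_k^\omega\,dP(\omega)$ and $\mu_k^\omega(\pi_k^{-1}\{\omega\})=1$ for almost every $\omega$. The measure $\int\mu_1^\omega\otimes\mu_2^\omega\,dP(\omega)$ has marginals $\mu_1$ and $\mu_2$, and gives mass one to the Borel set

$$\Lambda_0=\{(\lambda_1,\lambda_2)\in\Lambda_1\times\Lambda_2\colon\pi_1(\lambda_1)=\pi_2(\lambda_2)\}.\tag{3.4}$$

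Take $\rho_1$ and $\rho_2$ to be the coordinate projections. ∎

**Theorem 3.6** (Eisenstat [1, Theorem 3.11]). *Let $\mathcal M=(\Omega,(X_i)_{i\in I})$ be a random variable model, and let $\mathcal L_1=((\Lambda_1,Y),\pi_1)$ and $\mathcal L_2=((\Lambda_2,Z),\pi_2)$ be perfect condensations of $\mathcal M$ with finite scores. Then there are a standard Borel amalgamation $(\Lambda_0,\rho_1,\rho_2)$ of $\pi_1$ and $\pi_2$, latent variable models*

$$\widetilde{\mathcal L}_1=\bigl((\Lambda_0,\widetilde Y),\pi_1\circ\rho_1\bigr),\qquad\widetilde{\mathcal L}_2=\bigl((\Lambda_0,\widetilde Z),\pi_2\circ\rho_2\bigr)\tag{3.5}$$

*for $\mathcal M$, and morphisms $\boldsymbol\rho_k\colon\widetilde{\mathcal L}_k\to\mathcal L_k$, such that for every $A\in\mathcal P^+I$, the variable $\widetilde Y_A$ is a function of $\widetilde Z_{\supseteq A}$ and the variable $\widetilde Z_A$ is a function of $\widetilde Y_{\supseteq A}$.*

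*Proof.* Take an amalgamation from Lemma 3.5, and put $\widetilde Y_B=\rho_1^*Y_B$ and $\widetilde Z_B=\rho_2^*Z_B$. Pullback preserves joint laws, so the models (3.5) are perfect condensations with finite scores. Each $\rho_k$, with identity maps on indices and ranges, is a morphism $\boldsymbol\rho_k$. Since $\pi_1\circ\rho_1=\pi_2\circ\rho_2$, the two models have the same variables $X_i$ on $\Lambda_0$.

By Lemma 3.2(a), $\widetilde Y_A$ is a function of $X_i$ for each $i\in A$. By Proposition 3.3, it is therefore a function of $\widetilde Z_{\supseteq A}$. Exchanging the two models finishes the proof. ∎

The proof works on every amalgamation, and it uses the equality $\chi_{\mathcal L}(S)=H(X_S)$ only when $S$ is a singleton or all of $I$.

## References

[1] Eisenstat, Sam. "Condensation". Manuscript. Numbering follows the text with three sections; the longer version recalled in §1 is "Condensation: A Theory of Concepts" (2025).

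[2] Gács, Peter and János Körner (1973). "Common information is far less than mutual information". In: *Problems of Control and Information Theory* 2.2, pp. 149–162.

[3] Galvin, David (2014). "Three tutorial lectures on entropy and counting". arXiv:1406.7872.

[4] Kallenberg, Olav (2021). *Foundations of Modern Probability*. 3rd ed. Cham: Springer.

[5] Lauritzen, Steffen L., A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer (1990). "Independence properties of directed Markov fields". In: *Networks* 20.5, pp. 491–505.

[6] Rokhlin, Vladimir A. (1967). "Lectures on the entropy theory of measure-preserving transformations". In: *Russian Mathematical Surveys* 22.5, pp. 1–52.

[7] Wentworth, John and David Lorell (2025). "Natural Latents: Latent Variables Stable Across Ontologies". arXiv:2509.03780.
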